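# Multiple Constraint Acquisition, One Variable at a Time

Claude

*Autonomous unpublished manuscript*

## Abstract

MULTIACQ looks for the minimal scopes of a negative example by removing one variable at a time. Later algorithms save queries by jumping between distant partial examples. We ask what moving one variable at a time really costs, when every addition or removal is charged. Suppose that the example has $n$ variables and at most $m$ minimal scopes, each of size at most a fixed $r$. For $r\ge3$, the optimal worst-case number of moves is $\Theta(n+\min(m,n^2)^{r/2})$. The second term is needed even with unrestricted queries, so the restriction costs only an additive $O(n)$, up to constant factors. For $r=2$, the optimum is $\Theta(n\log n/\log(2+n/m))$ when $m\le n$, and $\Theta(m\log(n^2/m))$ when $n\le m\le\binom n2$. In this case the restriction can cost a factor of order $\log n/\log\log n$ beyond the additive term. Our algorithms are deterministic and run in polynomial time. Our lower bounds also hold for randomized algorithms.

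## 1 Introduction

A constraint acquisition system builds a constraint network from the answers of a user who classifies partial examples. QUACQ [Bessiere *et al.*, 2013] extracts one constraint from each negative example by binary search. MULTIACQ [Arcangioli *et al.*, 2016] extracts all the *minimal scopes* of the example. Its function `findAllScopes` removes one variable per recursive call, and its query bound is linear in the number of variables for each constraint. MQUACQ [Tsouros and Stergiou, 2020] brings this back to a logarithm by returning to binary search. Both bounds also contain the size of the bias, which can be of order $n^r$ for arity $r$.

Finding all minimal scopes is the same as learning a hypergraph with edge-detecting queries. For $m$ edges of size 2, $O(m\log n)$ queries suffice [Angluin and Chen, 2008]. For edges of size at most a fixed $r\ge 3$, $\Omega(m^{r/2})$ queries are needed when $n$ is large enough. A randomized algorithm uses $m^{r/2}\,\mathrm{polylog}(n)$ queries [Angluin and Chen, 2006]. The best published deterministic bounds we know are $O(m^{(r+3)/2}+m\log n)$ [Abasi *et al.*, 2014], and $O(m^{(r+1)/2}+m\log n)$ when all edges have size $r$ [Chang *et al.*, 2018].

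In all these algorithms, one query may differ from the next in a constant fraction of the variables. A user who has just checked a partial timetable can check it again after one lecture is added or removed much more easily than she can check an unrelated one. This suggests a question about the design of `findAllScopes`: *must a learner that moves one variable at a time pay $n$ moves per minimal scope, or can the scopes share their moves?* We know of no earlier study of this cost. Local membership queries [Awasthi *et al.*, 2013] and learning from random walks [Bshouty *et al.*, 2005] also use small changes, but their examples come from a random source.

In this paper, we determine the worst-case number of moves up to a constant factor, for every fixed $r\ge2$. With $n$ variables and at most $m\ge1$ minimal scopes of size at most $r$, it is as follows.

| Case | Optimal number of moves |
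|---|---|
| $r\ge3$ | $\Theta\big(n+\min(m,n^2)^{r/2}\big)$ |
| $r=2$ and $m\le n$ | $\Theta\big(n\log n/\log(2+n/m)\big)$ |
| $r=2$ and $n\le m\le\binom n2$ | $\Theta\big(m\log(n^2/m)\big)$ |

A move asks one query. Hence, when $r\ge3$ and $n=O(m^{r/2})$, our algorithm also improves on the general bounds above for *unrestricted* queries. This is the case, for instance, when every variable occurs in a minimal scope. Binary constraints behave differently. For $m=n/\log n$, $O(n)$ unrestricted queries suffice, but $\Theta(n\log n/\log\log n)$ moves are needed.

We borrow three ideas. Partitioning the variables into independent sets comes from [Angluin and Chen, 2008]. Treating variables of degree above $\sqrt m$ separately comes from [Alon *et al.*, 1997] and [Abasi *et al.*, 2014]. Our recursion on blocks is modeled on the partition of [Overmars and Yap, 1991] for Klee's measure problem. Here that partition has to be built while the scopes are still unknown, and traversed by a short walk.

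## 2 Background

Let $X$ be a set of $n$ variables, $C_T$ a target network of arity at most $r$, and $e$ a complete example. The partial query $ASK(e_Y)$ is answered *no* if and only if $e$ violates a constraint of $C_T$ whose scope is included in $Y$. We then say that $Y$ is *negative*, and otherwise that it is *positive*. A *minimal scope* is an inclusion-minimal negative set. Thus a set is negative if and only if it contains a minimal scope. Every antichain of nonempty sets of size at most $r$ is the family of minimal scopes of some example, since we can forbid one tuple on each set.

**Definition 1 (Move).** *The learner maintains a current set $Y\subseteq X$, initially empty. A move adds one variable to $Y$ or removes one, and asks $ASK(e_Y)$ on the new set. The learner must output all the minimal scopes of $e$.*

Equivalently, the learner asks arbitrary projections of $e$ and pays the number of variables in which consecutive queries differ. Starting from $X$ changes the cost by at most $n$.

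Throughout, $r$ is fixed, hidden constants depend on $r$, and logarithms are in base 2. The number $m\ge1$ is an upper bound on the number of minimal scopes. Our algorithms know $r$ but not $m$. We write $Y+v$ for $Y\cup\{v\}$ and $Y-v$ for $Y\setminus\{v\}$.

Let $G^*$ be the graph that joins two variables when some minimal scope contains both. Its number of edges $p$ is at most $\min(\binom r2m,n^2)$. The learner maintains a growing subgraph $G$ of $G^*$. The neighborhood $N(v)$ and the degree $\deg(v)$ refer to the current $G$.

**Lemma 1.** *If $Z\cup C$ and $Z+v$ are positive and $Z\cup C+v$ is negative, then $v$ is adjacent in $G^*$ to a variable of $C$.*

*Proof.* A minimal scope inside $Z\cup C+v$ is contained neither in $Z\cup C$ nor in $Z+v$. It therefore contains $v$ and meets $C$. □

## 3 Finding All Scopes by Moves

In this section $r\ge3$. We propose an algorithm WALK that makes $O((n+p)^{r/2})$ moves. It has an integer parameter $k$. It is correct for every $k$, and efficient when $n+p\le k^2$.

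### 3.1 Description of the basic operations

**`test`.** To test a set of at most $r$ variables, we make it the current set. If it is negative, we remove and restore each of its variables. If it turns out to be a minimal scope, we *record* it and add all its pairs to $G$. Starting from a set of size $O(1)$, this takes $O(1)$ moves.

**`push`$(v,Z,A)$.** The current set is the positive disjoint union $Z\cup A$, the variable $v$ lies outside it, and $Z+v$ is positive. We remove $A\cap N(v)$ and add $v$. If the result is negative, we make a *repair*: we remove the rest of $A$ and put these variables back one by one. Whenever a variable $a$ makes the current set negative, we take it out again and add $va$ to $G$. By Lemma 1, $va$ is an edge of $G^*$.

A push ends on the positive set $Z+v\cup(A\setminus N(v))$. It takes $O(1+|A\cap N(v)|)$ moves, plus $O(|A|)$ if there is a repair. Each repair adds at least one new edge to $G$. To *undo* a push is to return to $Z\cup A$, which costs no more.

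**`classes`$(Z,F)$.** The current set is $Z$, and $Z+v$ is positive for every $v\in F$. We partition $F$ greedily into classes $C_1,\dots,C_t$. To build a class $C$, we scan the variables not yet placed. We accept $v$ if it has no neighbor in $C$ and $Z\cup C+v$ is positive. We remove $C$ from the current set before building the next class.

Each $Z\cup C_i$ is positive, and $C_i$ contains no edge of $G$ when it is built. By Lemma 1, each variable has a $G^*$-neighbor in every earlier class. Hence
$$\sum_i (i-1)|C_i|\le p. \tag{1}$$
So the operation takes $O(n+p)$ moves, and $t\le1+\sqrt{2p}$.

A *block* is a subset of a class with at most $k$ variables. If $n+p\le k^2$, all the classes can be cut into $O(k)$ blocks.

### 3.2 Description of the function `search`

Function `search` takes disjoint sets $S,A,W$ and an integer $j\ge2$, with $|S|+j\le r$ and $S\cup A$ positive. It looks for minimal scopes made of all of $S$, some variables of $A$, and at most $j$ variables of $W$. Before a call, we make $S\cup A$ the current set, and afterwards we restore the previous one. The *weight* of a set $P$ is $\sum_{v\in P}(1+\deg(v))$.

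```
Function 1: search(S, A, W, j)
 1  remove A; test S+v for each v ∈ W; restore A
    U ← {v ∈ W | S+v is positive}
 2  foreach v ∈ U do push(v, S, A); undo
 3  if an open block has weight above 2k then
        interrupt the outermost such block
 4  Q ← {v ∈ U | v has a neighbor in A};  F ← U \ Q
 5  (C_1, ..., C_t) ← classes(S ∪ A, F)
 6  if j = 2 then finish; return
 7  foreach v ∈ Q do
 8      push(v, S, A); search(S+v, A \ N(v), W−v, j−1); undo
 9  W' ← ∅
10  foreach class C do
11      while C is not included in W' do
12          P ← longest prefix of C \ W' of weight at most k
13          if P = ∅ then
14              v ← first variable of C \ W'
15              search(S+v, A, W', j−1);  W' ← W'+v
16          else
17              search(S, A ∪ P, W', j−1)
18              if P was not interrupted then W' ← W' ∪ P
```

After line 2, $S\cup A+v$ is positive for every $v\in F$, as line 5 requires. A block $P$ is *open* while its call at line 17 is running. To *interrupt* $P$ (line 3) is to abandon that call and resume at line 18, keeping $G$ and the recorded scopes. A shorter prefix will then be chosen at line 12.

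Procedure `finish` (line 6) handles the last two variables. It sets $Z=S\cup A$, cuts the classes into blocks, and performs three steps. Each push, or pair of pushes, is undone immediately.

- **(a)** Remove $A$, test $S+x+y$ for all distinct $x,y\in Q$, and restore $A$. For each pair with $S+x+y$ positive, run `push`$(x,S,A)$ and then `push`$(y,S+x,A\setminus N(x))$.
- **(b)** For each block $P$, add $P$, run `push`$(x,S,A\cup P)$ for each $x\in Q$, and remove $P$.
- **(c)** For each class $C$, make the following three passes.
  1. Go to $Z\cup C$. For each $v$ in a later class, remove $C\cap N(v)$, add $v$, *mark* $v$ if the answer is *no*, and return to $Z\cup C$.
  2. For each block $P$ of $C$, go to $Z\cup P$ and run `push`$(v,Z,P)$ for each $v$ marked for $C$.
  3. Go to $Z\cup C$ and run `push`$(v,Z,C)$ for each $v$ marked for $C$.

Repairs in the third pass are called *long*. Every other repair costs $O(k)$, because $A$ is contained in at most $r-2$ open blocks.

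### 3.3 Description of WALK

WALK works in rounds. Let $G_0$ be the graph $G$ at the start of a round. A variable is *heavy* if its degree in $G_0$ exceeds $k$, and *light* otherwise. A *piece* is one of the following:

- a heavy variable;
- the two ends of an edge of $G_0$;
- the three variables of a two-edge path of $G_0$ whose middle variable is light.

An *anchor* is a disjoint union of pieces, possibly empty.

```
Algorithm 1: WALK(k)
 1  G ← the graph with no edges
 2  repeat r(r−1)/2 + 1 times
 3      G_0 ← G
 4      foreach anchor S with |S| ≤ r, by increasing size, do
 5          test S
 6          if S is positive and |S| ≤ r−2 then search(S, ∅, X \ S, r−|S|)
 7          if S is positive and |S| ≤ r−3 then scanEdges(S)
 8  return the recorded scopes
```

Procedure `scanEdges`$(S)$ first computes $U=\{v\notin S\mid S+v\text{ is positive}\}$, calls `classes`$(S,U)$, and cuts the classes into blocks. It then lists the edges $xy$ of $G_0$ whose ends are light and outside $S$, and for which $S+x+y$ is positive. For each block $P$, it goes to $S\cup P$ and does the following for each listed edge $xy$. It moves to $S\cup P'$, where $P'=P\setminus\{x,y\}$, runs `push`$(x,S,P')$ and `push`$(y,S+x,P'\setminus N(x))$, and returns to $S\cup P$.

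### 3.4 Analysis

Only minimal scopes are recorded, so WALK is sound. We prove completeness, and then count the moves.

**Lemma 2.** *Suppose that `search`$(S,A,W,j)$ runs to its end. Let $H$ be a minimal scope with $S\subseteq H\subseteq S\cup A\cup W$ and $|H\cap W|\le j$. At the end of the call, $H$ is recorded or $H\setminus S$ contains an edge of $G$.*

*Proof.* We use induction on $j$. Assume that neither conclusion holds. Since $G$ only grows, pushing a variable of $H\cap W$ never removes a variable of $H$. As $S\cup A$ is positive, $H\cap W$ is not empty. For $v\in H\cap W$, the set $S+v$ is not $H$, or line 1 would record it. Hence $H\cap W\subseteq U$.

If $H\cap W=\{v\}$, the push of $v$ at line 2 ends on a positive set containing $H$, which is impossible.

Suppose that $j=2$ and $H\cap W=\{x,y\}$. If $x,y\in Q$, then $S+x+y$ is not $H$, because it is tested. So it is positive, and step (a) reaches a positive set containing $H$. If exactly one of $x,y$ is in $Q$, step (b) reaches such a set. If $x,y\in F$, they lie in different classes, because each $Z\cup C$ is positive. Say that $x\in C$ and that $y$ is in a later class. Step (c) reaches a positive set containing $H$, in the first pass if $y$ is not marked and in the third pass otherwise. Each case is a contradiction.

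Suppose that $j\ge3$. If $H$ contains some $v\in Q$, the induction hypothesis applies to the call for $v$ at line 8. Otherwise $H\cap W\subseteq F$. Among the variables and blocks added to $W'$ at lines 15 and 18, take the last one that meets $H$. Its recursive call ran to its end, and the other variables of $H\cap W$, at most $j-1$ of them, were already in $W'$. The induction hypothesis again gives a contradiction. □

**Lemma 3.** *In each round, every minimal scope $H$ not yet recorded is recorded or gains an edge of $G$.*

*Proof.* Assume not. Then $G$ and $G_0$ agree on $H$ throughout the round, and $H$ is not an anchor (line 5 of WALK). Let $S$ be a largest anchor contained in $H$. It is positive, and $H\setminus S$ contains no edge. If $|H\setminus S|\ge2$, Lemma 2 applied to line 6 of WALK gives a contradiction. Hence $H=S+c$ for a single variable $c$.

Suppose that $S-x$ is an anchor for some $x\in S$. Then $xc$ is not an edge, since otherwise $H$ would be an anchor. Lemma 2 applied to the call on $S-x$ gives a contradiction. Such an $x$ exists if one of the pieces of $S$ is a heavy variable (take it), a path (take one end), or an edge with a heavy end (take the other end).

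So $S$ is a disjoint union of edges with light ends. It is not empty, because line 1 of `search` on the empty anchor records all scopes of size 1. Let $xy$ be one of these edges. The variable $c$ is adjacent to neither $x$ nor $y$, or else $\{c,x,y\}$ would be a piece and $H$ an anchor. In `scanEdges`$(S\setminus\{x,y\})$, the edge $xy$ is listed and $c$ belongs to some block. The two pushes for this block end on a positive set containing $H$, a contradiction. □

**Lemma 4.** *If $r=3$, there is no long repair.*

*Proof.* We first show that when a call with $j=2$ starts, every minimal scope of size 3 inside its set $W$ contains an edge of $G$. Recall that a recorded scope has all its pairs in $G$.

The first call of WALK is `search`$(\emptyset,\emptyset,X,3)$. It has $Q=\emptyset$, so its recursive calls are made on $W'$. For a scope inside $W'$, apply Lemma 2 to the completed call for the last variable or block that meets the scope. For all later calls, apply Lemma 2 to the first call itself.

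Now suppose that in the third pass of step (c), the set $Z+v\cup(C\setminus N(v))$ contains a minimal scope $H$. Then $v\in H$, because $Z\cup C$ is positive. If $|H\cap C|\le1$, then $H\subseteq Z+v\cup(P\setminus N(v))$ for some block $P$, and the second pass made this set positive. So $H=\{v,c,c'\}\subseteq W$ with $c,c'\in C\setminus N(v)$. The pair $cc'$ was not an edge when $C$ was built. Thus $H$ contained no edge when the call started, which contradicts the first part. □

**Lemma 5.** *Assume that $n+p\le k^2$. A call of `search` makes $O(k)$ direct recursive calls. Excluding these calls and long repairs, it makes $O(k^2+kg)$ moves, where $g$ is the number of edges that it adds to $G$ itself.*

*Proof.* If the call passes line 3, the weight of $A$ is at most $2rk$. At that time, both $|Q|$ and the number of edges between $Q$ and $A$ are at most $2rk$.

*Recursive calls.* Line 8 makes $O(k)$ calls. The total weight of all variables never exceeds $n+2p\le2k^2$. Each variable chosen at line 14 has weight above $k$, so there are $O(k)$ of them. During the call on an interrupted block, the total weight grows by more than $k$, so there are $O(k)$ interrupted blocks. A completed block either ends its class or has weight above $k$ together with the variable that follows it. Completed blocks are disjoint and are followed by distinct variables, so there are $t+O(k)=O(k)$ of them. Entering and leaving each call costs $O(k)$ moves.

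*Moves.* Repairs that are not long cost $O(kg)$ in total, and we now ignore them. Lines 1, 2 and 5 cost $O(k^2)$, and so do the pushes of line 8.

During `finish`, there are $O(k+g)$ edges between $Q$ and $A$. Step (a) pushes each variable of $Q$ at most $O(k)$ times, so it costs $O(k(k+g))$. In step (b), each of the $O(k)$ blocks costs $O(k+g)$, apart from the removal of neighbors inside the block. These removals total $O(p)$.

In step (c), adding and removing the classes and the blocks costs $O(n)$. By (1), the first pass treats at most $p$ pairs $(C,v)$. Each edge between $v$ and $C$ causes $O(1)$ moves over the three passes. A marked pair $(C,v)$ causes $O(k)$ further pushes. It also gains a new edge between $v$ and $C$, since $Z+v\cup(C\setminus N(v))$ changes from negative to positive. Hence there are at most $g$ marked pairs. No interruption occurs during `finish`, so this edge is always found. □

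**Theorem 1.** *For fixed $r\ge3$, all minimal scopes can be found deterministically, in polynomial time, with $O((n+p)^{r/2})$ moves.*

*Proof.* A minimal scope has at most $\binom r2$ pairs. By Lemma 3, every completed run of WALK records all minimal scopes, whatever $k$ is.

Assume that $n+p\le k^2$. There are at most $2k$ heavy variables, $k^2$ edges, and $2k^3$ paths with a light middle. So there are $O(k^s)$ anchors of size $s$. By Lemma 5, such an anchor leads to $O(k^{r-s-2})$ calls of `search`. Their $O(k^2)$ terms total $O(k^r)$, and their $O(kg)$ terms total $O(kp)=O(k^3)$.

In `scanEdges`, a listed edge $xy$ costs $O(k+\deg(x)+\deg(y))$ moves over all blocks, apart from repairs. Each variable is in at most $k$ listed edges. So a call costs $O(k^3)$, and there are $O(k^{r-3})$ calls. Their repairs total $O(kp)$.

There are at most $p$ long repairs, each of $O(n)$ moves. This is $O(k^4)$, which is $O(k^r)$ when $r\ge4$. When $r=3$ there are none, by Lemma 4.

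Thus WALK makes at most $ck^r$ moves for some constant $c$. We start from $k=\lceil\sqrt n\rceil$, and we restart with $k$ doubled whenever this budget is exceeded. The budgets form a geometric series. All the computations between moves take polynomial time. □

## 4 Strategies

Theorem 1 is not optimal when $m$ is much smaller than $n$, and it does not cover $r=2$. We handle both cases by letting many searches share one pass over the variables.

### 4.1 Locating the relevant variables

We maintain a set $W$, initially empty, of variables known to occur in minimal scopes. Let $R=X\setminus W$. A *trace* is an inclusion-minimal set $T\subseteq W$ such that $R\cup T$ is negative. The traces are the minimal sets of the form $H\cap W$, where $H$ is a minimal scope. So there are at most $m$ traces, each of size at most $r$. We repeat the following steps.

1. Find the traces. If $R$ is negative, the only trace is $\emptyset$. Otherwise, apply Theorem 1 to $W$ while keeping $R$ in the current set.
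2. Find the family $\mathcal T$ of traces that are positive on their own. If $\mathcal T=\emptyset$, output the traces and stop.
3. Order $R$, set $Y=Out=\emptyset$, run `sweep`$(R,\mathcal T)$ from the empty set, and add $Out$ to $W$.

In `sweep`, $K=\lceil n^{1/3}\rceil$, and the current set is $Y$ at the start of each call.

```
Function 2: sweep(I, 𝒜)
 1  add I;  𝒜' ← {T ∈ 𝒜 | Y ∪ I ∪ T is negative}
 2  if 𝒜' = ∅ then Y ← Y ∪ I; return
 3  remove I
 4  if |I| = 1 then Out ← Out ∪ I; return
 5  split I into at most K intervals of size at most ⌈|I|/K⌉
 6  foreach of these intervals I', in order, do sweep(I', 𝒜')
```

**Lemma 6.** *Step 3 makes $O(n+\min(m^{3/2},n^r))$ moves. Every variable of $Out$ occurs in a minimal scope, and $(R\setminus Out)\cup T$ is positive for every $T\in\mathcal T$.*

*Proof.* If $T$ is dropped at line 1, then $Y\cup I\cup T$ is positive, and so are all its subsets in the calls below. Hence $Y\cup T$ stays positive for every $T\in\mathcal T$. At the end, $Y=R\setminus Out$.

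Let $T\in\mathcal A'$ in the call on $I$. Then $Y\cup I\cup T$ contains a minimal scope $H$ that meets $I$. This proves the claim about $Out$. Since $H\cap W\subseteq T$ and $T$ is a trace, $H\cap W=T$. Moreover, the last variable of $H\cap R$ lies in $I$. So at each depth, distinct pairs $(T,I)$ with $T\in\mathcal A'$ give distinct minimal scopes.

Each such pair causes $O(K)$ moves at the next depth, and the depth is at most 3. The total is $O(n+mn^{1/3})$, and $mn^{1/3}\le n+m^{3/2}$. The total is also $O(n^r)$, because there are $O(n)$ calls and the sets in $\mathcal T$ have size less than $r$. □

**Theorem 2.** *For fixed $r\ge3$, all minimal scopes can be found deterministically, in polynomial time, with $O(n+\min(m,n^2)^{r/2})$ moves.*

*Proof.* Suppose that we stop at step 2. Every trace then contains a minimal scope, and equals it by minimality. Conversely, every minimal scope contains a trace, and so equals it. The output is correct.

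Otherwise some minimal scope is not contained in $W$. Let $s\le r-1$ be the least value of $|H\cap W|$ over such scopes $H$. Every positive trace has size at least $s$. If $H$ attains the minimum, then $H\cap W$ is positive and contains a trace, so $H\cap W\in\mathcal T$. By Lemma 6, $H$ meets $Out$. Hence $s$ increases at each iteration, and step 3 runs at most $r$ times.

We always have $|W|\le\min(rm,n)$. The graph $G^*$ of the traces has at most $\min(\binom r2m,n^2)$ edges. Theorem 1 and Lemma 6 give the bound. □

This algorithm can replace `findAllScopes` in MULTIACQ. Afterwards, we can delete from the bias every constraint that rejects $e$ and whose scope contains no minimal scope. It also learns a whole network, if we allow examples that violate constraints already learned.

**Corollary 1.** *Fix $r\ge3$ and a bound on the domain sizes. Given a bias $B$ of arity at most $r$ and a target $C_T\subseteq B$, a network equivalent to $C_T$ can be learned with $O((n+|C_T|^{r/2})\log n)$ partial queries, each obtained from the previous one by assigning or unassigning one variable.*

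*Proof.* By the union bound, some set of $O(\log n)$ complete examples extends every assignment of at most $r$ variables. Apply Theorem 2 to each example, emptying the current set in between. This finds all minimal negative partial assignments. Return the constraints of $B$ all of whose forbidden tuples extend one of them. This network contains $C_T$ and accepts every solution of $C_T$. □

### 4.2 Binary constraints

**Theorem 3.** *For $r=2$, all minimal scopes can be found deterministically, in polynomial time, with $O(n\log n/\log(2+n/m))$ moves if $m\le n$, and with $O(m\log(n^2/m))$ moves if $n\le m\le\binom n2$.*

*Proof.* We output and discard the negative single variables, and run `classes` on the others with $Z=\emptyset$. This takes $O(n+m)$ moves. We then refine the classes into smaller and smaller *parts*. A pair $(I,v)$ is *live* if $I$ is a part, $v$ belongs to a later class, and $I+v$ is negative. Initially the parts are the classes, and the live pairs are known from their construction. A live pair with $|I|=1$ is a minimal scope, which we output and drop.

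Distinct live pairs whose parts are equal or disjoint contain distinct minimal scopes. So the number $a$ of remaining live pairs is at most $m$. While $a>0$, we run a *phase* with $K=2+\lfloor n/a\rfloor$. Each part $I$ is split into at most $K$ parts of size at most $\lceil|I|/K\rceil$. We visit each new part once, adding and removing every $v$ for which $(I,v)$ was live. A phase costs $O(n+aK)=O(n+a)$ moves. Every scope of size 2 stays inside a live pair until it is output.

There are at most $\lceil\log n/\log(2+\lfloor n/m\rfloor)\rceil$ phases, which proves the first bound.

For the second bound, the parts with size in $(2^{i-1},2^i]$ are pairwise disjoint over the whole run. They therefore occur in at most $\min(m,2n^2/2^i)$ live pairs. Summing over $i\ge1$, the values of $a$ total $O(m\log(n^2/m))$. The remaining cost $O(n\log n)$ is no larger when $n\le m\le\binom n2$. □

## 5 Lower Bounds

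We consider randomized algorithms that succeed with probability at least $2/3$ on every example with at most $m$ minimal scopes. Let $L$ be their worst-case number of moves on these examples.

### 5.1 Three simple bounds

The following arguments are standard. The second is from [Angluin and Chen, 2008], and the second and third hold for unrestricted queries.

First, $L=\Omega(n)$. If the only minimal scope is a random single variable, the success probability is at most $(L+1)/n$.

Second, $L=\Omega(\min(m,n^2)^{r/2})$ when $r\ge3$. Let $q=\lfloor\min(\sqrt{m/r},n/r)\rfloor$. If $q<2$, the first bound suffices. Otherwise take $r$ disjoint groups of $q$ variables. The minimal scopes are all the pairs inside a group, and one random set with one variable from each group. A query that contains none of the pairs contains at most one of the $q^r$ candidates. So the success probability is at most $(L+1)/q^r$.

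Third, $L=\Omega(m\log(n^2/m))$ when $m\le\binom n2$. Indeed, $L$ answers distinguish at most $2^L$ graphs, and there are $2^{\Omega(m\log(n^2/m))}$ graphs with at most $m$ edges.

These bounds match Theorems 2 and 3, except when $r=2$ and $n^{3/4}\le m\le n$.

### 5.2 The price of moving

In the remaining range, we show that a move yields few bits on average. The difficulty is that the learner could concentrate its moves on the variables that it suspects. We prevent this by revealing every pair that becomes too likely.

**Lemma 7.** *If $r=2$, $n$ is large enough and $n^{3/4}\le m\le n$, then $L=\Omega(n\log n/\log(2+n/m))$.*

*Proof.* At the cost of a constant factor, we may assume that the error probability is at most $1/100$, by repetition. Since $L=\Omega(n)$, we may also assume that the algorithm makes exactly $L\ge n$ moves on every input.

*The instance.* Let $V$ be a set of $q=\lfloor\sqrt m\rfloor$ variables, and let $I=X\setminus V$, so that $|I|\ge n/2$. All pairs inside $V$ are minimal scopes. Each pair $\{w,i\}$ with $w\in V$ and $i\in I$ is a minimal scope independently, with probability $\rho=m/(4q|I|)$. Let $\mathbf Z$ be the matrix of these bits, with one row for each $w$. Its expected number of ones is $m/4$, and its entropy satisfies
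$$\mathrm{Ent}(\mathbf Z)\ge \tfrac m4\log(1/\rho).$$
Except with probability $2^{-\Omega(m)}$, it has at most $m/2$ ones, and then there are at most $m$ minimal scopes. By averaging, we fix the coins of the algorithm so that the event "$\mathbf Z$ has at most $m/2$ ones and the output is wrong" has probability at most $1/100$.

*Observations.* Let $\theta=\rho\sqrt q$. An observer sees all the answers. After each move, as long as some unrevealed bit of $\mathbf Z$ has conditional probability at least $\theta$ given her observations, the first such bit is revealed to her.

An answer is *trivial* if the current set contains no variable of $V$, two variables of $V$, or a revealed scope. She can predict such answers. Every other observation is a function of a single row, and both the row and the function are determined by earlier observations. Hence the rows remain conditionally independent, and an observation changes the conditional distribution of only one row.

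*No variable becomes suspect.* Let $\pi_{wi}$ be the conditional probability that $\{w,i\}$ is a scope if this bit is unrevealed, and let $\pi_{wi}=0$ otherwise. The *load* of $i$ is $\sum_w\pi_{wi}$. Consider
$$\Phi_i=\prod_{w\in V}\Big(1+\frac{\min(\pi_{wi},\theta)}{\theta}\Big).$$
An observation changes at most one factor. The conditional expectation of this factor does not increase, by concavity. So $\Phi_i$ is a nonnegative supermartingale, with initial value $(1+1/\sqrt q)^q\le3^{\sqrt q}$.

Just before a move, every $\pi_{wi}$ is below $\theta$, so $\Phi_i\ge2^{\mathrm{load}(i)/\theta}$. By the maximal inequality, the probability that the load of $i$ exceeds $2\theta\sqrt q$ before some move is at most $(3/4)^{\sqrt q}$. We have $2\theta\sqrt q\le m/n$, and a load never exceeds $q$. Thus, at any given move, the expected load of the moved variable is at most
$$m/n+qn(3/4)^{\sqrt q}\le 2m/n,$$
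where a variable of $V$ has load 0.

*The entropy of the answers.* Let $b_w$ indicate that the current set contains some $i\in I$ such that $\{w,i\}$ is an unrevealed scope. It is initially 0. It changes only when such an $i$ is moved or when a scope of row $w$ is revealed. The expected total number of changes is therefore at most $2Lm/n+m/4\le3Lm/n$.

A nontrivial answer reports the value of one $b_w$. Call it a *surprise* if it differs from the previous report for $w$, or from 0 if there is none. There are no more surprises than changes. Given the earlier observations, an answer is determined by whether it is a surprise.

A bit of probability $s$ has entropy at most $s\log(4/s)$, and this function is concave and increasing on $[0,1]$. With $\sigma=\min(1,3m/n)$, the answers thus contribute at most
$$L\sigma\log(4/\sigma)=O\big(L\,(m/n)\log(2+n/m)\big)$$
to the entropy of the observations, by the chain rule.

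*The entropy of the revealed bits.* A bit revealed at conditional probability $\pi\ge\theta$ has conditional entropy at most $\pi\log(4/\theta)$. The expected sum of these probabilities is the expected number of revealed scopes, which is at most $m/4$. So the revealed bits contribute at most $\frac m4\log(4/\theta)$.

*Conclusion.* We distinguish three cases: the output is right, it is wrong and $\mathbf Z$ has at most $m/2$ ones, or it is wrong and $\mathbf Z$ has more. This bounds the entropy of $\mathbf Z$ given the observations by
$$\log3+\tfrac1{100}\cdot2m\log n+2^{-\Omega(m)}n^2\le\tfrac1{50}m\log n+3.$$
Moreover, since $q\ge n^{3/8}/2$, for large $n$ we have
$$\tfrac m4\big(\log(1/\rho)-\log(4/\theta)\big)=\tfrac m4\big(\tfrac12\log q-2\big)\ge\tfrac1{25}m\log n.$$
The answers must therefore contribute at least $\frac1{50}m\log n-3$ bits. Comparing with their upper bound proves the lemma. □

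Section 5.1 and Lemma 7 together give the following.

**Theorem 4.** *For fixed $r$ and all sufficiently large $n$, the bounds of Theorems 2 and 3 are optimal up to constant factors in their stated ranges of $m$, even for randomized algorithms with success probability $2/3$.*

## 6 Conclusion

We have determined, for every fixed arity, the worst-case cost of finding all the minimal scopes of an example when the learner changes one variable at a time. For arity at least 3, the scopes can share their moves so well that the cost is, up to a constant factor, $n$ plus the optimal number of unrestricted queries. For arity 2 this fails when there are slightly fewer scopes than variables, and we have given the exact order of the loss.

These results are asymptotic. The constants grow quickly with $r$, and we have not run experiments. Two questions remain open. The first is whether the factor $\log n$ in Corollary 1 is needed. The second is whether $(n+m)\,\mathrm{polylog}(n)$ moves suffice when all minimal scopes have the same size $r\ge3$, as is the case for unrestricted queries [Angluin and Chen, 2006].
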